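# On the set covering polytope: Existence of cuts with coefficients in {0, 1, 2, 3}

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sánchez-García, Sobrón and Vitoriano [13] studied the valid inequalities for the set covering polytope with coefficients in {0, 1, 2, 3} and right-hand side 3. We ask how to tell, for a given $m\times n$ matrix, whether any of them cuts off a point of the linear relaxation. We prove that if one does, then so does one obtained by a majority rule from only $O(\log\log m)$ rows. The analogous statement holds for every fixed right-hand side $k$, so the question can be decided in time $m^{O(\log\log m)}n^{O(1)}$. It was known to be polynomial for $k=2$ and NP-complete for unbounded $k$. Whether it is polynomial for $k=3$ remains open.

**Keywords:** set covering, cutting planes, ideal matrices, VC dimension

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ 0–1 matrix without zero rows, with row set $M$ and column set $N$. Column $j$ *covers* row $i$ if $a_{ij}=1$, and a *cover* is a set of columns covering every row. The linear relaxation of the set covering problem and the set covering polytope are

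$$P(A)=\{x\in[0,1]^n\mid Ax\ge 1\},\qquad P_I(A)=\operatorname{conv}\big(P(A)\cap\{0,1\}^n\big).$$

An **$r$-cut** is an inequality $\alpha x\ge r$, with $\alpha\in\{0,1,\dots,r\}^n$, that is valid for $P_I(A)$ and violated by some point of $P(A)$. Let $r(A)$ be the least $r$ for which an $r$-cut exists, with $r(A)=\infty$ if there is none. The following facts are known.

1. There are no 1-cuts, and $r(A)=\infty$ if and only if $P(A)=P_I(A)$. A $k$-cut exists if and only if $k\ge r(A)$.
2. Every 2-cut has Chvátal rank 1, but a 3-cut need not (Balas and Ng [4]).
3. Deciding whether $r(A)<\infty$ is NP-complete (Ding, Feng and Zang [8]).
4. We have $r(A)=2$ if and only if the clutter of minimal rows has a delta or the blocker of an extended odd hole as a minor (Abdi and Lee [3]). This can be tested in polynomial time (Abdi, Cornuéjols and Lee [2]).
5. For fixed $k$, some relaxation with an extended formulation of polynomial size implies all the $k$-cuts (Bienstock and Zuckerberg [6]).

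Statement 1 is elementary. For its last part, take a vertex of $P(A)$ violating an $r$-cut, and add to the cut a row that is tight at this vertex.

Sánchez-García, Sobrón and Vitoriano [13] build inequalities with right-hand side 3 from a set of rows together with a set of columns no two of which cover those rows. They also give conditions for such an inequality to define a facet. There are exponentially many choices at both steps, and it may happen that none of them cuts anything off. We therefore ask: *how can one tell whether the class contains a cut, and how many rows does it take to produce one?* Statement 5 gives a bound for a given objective function, but does not answer this question. Statement 4 is the closest earlier result, and we know of no counterpart for any $k\ge3$.

Our main result, theorem 3.2, is that if $r=r(A)$ is finite, then an $r$-cut is obtained by rounding the average of

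$$O\big(r^5\log(r\log m)\big)$$

rows. For fixed $k$, the existence of a $k$-cut can thus be decided in time $m^{O(\log\log m)}n^{O(1)}$. In particular, the problem is not NP-hard unless every problem in NP can be solved in time $L^{O(\log\log L)}$ on inputs of length $L$.

The double logarithm comes, for every $k\geq 3$, from the inequalities with right-hand side 3. The freedom in choosing their columns of coefficient 1, which is absent for right-hand side 2, turns every large induced matching of 2-covers into a cut.

Section 2 introduces the rounded inequalities, section 3 proves the bound, and section 4 treats complexity.

## 2. Rounded inequalities and cuts of $P(A)$

For $S\subseteq M$, the *trace* of column $j$ on $S$ is the set of rows of $S$ that it covers. As in [13], $J_t(\alpha)=\{j\mid\alpha_j=t\}$, and $M(J)$ is the set of rows covered by no column of $J$. We write $\alpha(B)=\sum_{j\in B}\alpha_j$, and $e_j$ is the $j$th unit vector. The symbol $\log$ denotes the logarithm to base 2.

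For $\alpha\ge0$, an *$\alpha$-packing* is a vector $y\in\mathbb R_+^M$ with $yA\le\alpha$. Its *value* is $\sum_i y_i$. The bounds $x\le1$ do not affect the minimum of $\alpha x$, so by duality

$$\tau^*(\alpha):=\min\{\alpha x\mid x\in P(A)\}$$

is the largest value of an $\alpha$-packing. Hence a valid inequality $\alpha x\ge r$ with $\alpha\in\{0,\dots,r\}^n$ is a cut if and only if there is no $\alpha$-packing of value $r$. The *depth* of the cut is $r-\tau^*(\alpha)$.

**Definition 2.1.** Let $r\ge2$. Take a nonempty list of rows, with repetitions allowed, and let $f_j$ be the fraction of its entries covered by column $j$. The **rounded inequality** of the list is $\beta x\ge r$, where

$$\beta_j=\begin{cases}0&\text{if } f_j=0,\\ \lfloor (r-1)f_j\rfloor+1&\text{if } f_j>0.\end{cases}$$

Its coefficients lie in $\{0,\dots,r\}$. It is valid because every cover $B$ satisfies $\beta(B)>(r-1)f(B)\ge r-1$. For every integer $a\ge1$,

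$$\beta_j\le a\iff f_j<\frac{a}{r-1}. \tag{2.1}$$

For $r=2$ these are the inequalities of [4]. For $r=3$ the definition is a majority rule. A column gets coefficient 0 if it covers no entry, and 3 if it covers all of them. Any other column gets 1 if it covers fewer than half of the entries, and 2 otherwise. This is the construction of [13], except that the set of columns with coefficient 1 need not have maximum cardinality.

**Example 2.1.** Let the rows of $A$ be the edges of a cycle of length $2r-1$. The list of all rows gives the cut $\sum_jx_j\ge r$, of depth $1/2$. Every proper row submatrix is totally unimodular, so a list omitting a row gives no cut. For the same reason a cut has no zero coefficient, whence $r(A)=r$. Thus $2r-1$ rows may be needed.

We first settle $r=2$. The next theorem gives a short route to the polynomial test of [2], which also rests on triples of rows.

**Theorem 2.1.** If $A$ has a 2-cut, then the rounded inequality of some list of three rows is a 2-cut.

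**Proof.** Let $\alpha x\ge2$ be a cut. By validity, $M(J_0)\neq\emptyset$ and no column of $J_1$ covers all of $M(J_0)$. If $\pi$ is a probability distribution on $M(J_0)$, then $2\pi$ is not an $\alpha$-packing, so $(\pi A)_j>1/2$ for some $j\in J_1$. Choose $\pi$ to minimize $\max_{j\in J_1}(\pi A)_j$. The minimum is $1/2+\delta$ with $\delta>0$, and the uniform distribution shows that $\delta<1/2$.

Suppose that no list of three rows gives a cut. Draw three rows independently from $\pi$, and let $\beta x\ge2$ be their rounded inequality. There is a distribution $\pi_\beta$ with $\pi_\beta A\le\beta/2$. It is supported on $M(J_0)$, since $\beta$ vanishes on $J_0$. Put $\pi'=\mathbb E\,\pi_\beta$ and $q_j=(\pi A)_j$. For $j\in J_1$,

$$(\pi'A)_j\le\tfrac12\big(1-(1-q_j)^3+q_j^3\big)\le\tfrac12+\tfrac34\delta+\delta^3<\tfrac12+\delta,$$

where we used that the second expression increases with $q_j$. This contradicts the choice of $\pi$. □

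For larger $r$ we shall sample rows from a suitable packing, which we now construct.

**Definition 2.2.** A cover $B$ **splits** $Y\subseteq M$ into at most $r$ parts if every row of $Y$ is covered by exactly one column of $B$, and at most $r$ columns of $B$ have a nonempty trace on $Y$.

**Lemma 2.1.** Let $\gamma\in\mathbb Z_+^n$, let $y$ be a $\gamma$-packing of value $r$, and let $B$ be a cover with $\gamma(B)=r$. Then $B$ splits the support of $y$ into at most $r$ parts.

**Proof.** Equality holds throughout

$$r=\sum_iy_i\le\sum_iy_i\sum_{j\in B}a_{ij}\le\gamma(B)=r.$$

Hence each row of the support is covered exactly once. A column covering such a row has $\gamma_j\ge1$, and $B$ has at most $r$ such columns. □

For an $r$-cut $\alpha x\ge r$, put $F(\alpha)=\{j\mid 0<\alpha_j<r\}$. The averaging of two packings in the next lemma follows an idea of Lovász for integer packings [11]; see also [12, corollary 4.10].

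**Lemma 2.2.** Let $r=r(A)<\infty$. There exist an $r$-cut $\alpha x\ge r$, sets $Y_1,Y_2\subseteq M$, and a set $Q\subseteq F(\alpha)$ with $|Q|\le r$, such that:

(i) $|F(\alpha)|$ is minimum among all $r$-cuts;

(ii) some $\alpha$-packing of value $r-1/2$ has support $Y_1\cup Y_2$;

(iii) for $s=1,2$, every column of $F(\alpha)\setminus Q$ with a nonempty trace on $Y_s$ belongs to a cover that splits $Y_s$ into at most $r$ parts.

**Proof.** Choose an $r$-cut $\gamma x\ge r$ minimizing first $|F(\gamma)|$ and then $\gamma(N)$. Put $F=F(\gamma)$. This set is nonempty, since otherwise weight $r$ on one row of $M(J_0(\gamma))$ would be a $\gamma$-packing.

For $j\in F$, let $\mathcal T_j$ be the family of covers $B$ with $j\in B$ and $\gamma(B)=r$. It is nonempty, since otherwise $(\gamma-e_j)x\ge r$ would be a cut contradicting the choice of $\gamma$. Choose $p\in F$ with $\mathcal T_p$ minimal under inclusion, and put

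$$Q=\{j\in F\mid\mathcal T_j=\mathcal T_p\}.$$

Every member of $\mathcal T_p$ contains $Q$, so $|Q|\le r$. For $j\in F\setminus Q$ we have $\mathcal T_j\not\subseteq\mathcal T_p$, so some $B_j\in\mathcal T_j$ avoids $p$.

Raising $\gamma_p$ to $r$ gives a valid inequality which, by the minimality of $|F|$, is not a cut. Raise $\gamma_p$ one unit at a time, and let $\alpha x\ge r$ be the last cut in this sequence. Then $F(\alpha)=F$, which gives (i).

There is an $(\alpha+e_p)$-packing $y^1$ of value $r$. Let $Y_1$ be its support. Since $(\alpha+e_p)(B_j)=r$ for $j\in F\setminus Q$, lemma 2.1 gives (iii) for $s=1$.

The inequality $(\alpha-e_p)x\ge r-1$ is valid. Let $\omega\le\alpha-e_p$ be a minimal nonnegative integer vector for which $\omega x\ge r-1$ is valid. Every $j$ with $\omega_j\ge1$ lies in a cover $B$ with $\omega(B)=r-1$. In particular, all $\omega_j\le r-1$. As there is no $(r-1)$-cut, there is an $\omega$-packing $y^2$ of value $r-1$. Let $Y_2$ be its support. A column with a nonempty trace on $Y_2$ has $\omega_j\ge1$, so lemma 2.1 gives (iii) for $s=2$.

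Finally, $(y^1+y^2)/2$ satisfies (ii). □

## 3. Cuts of $P(A)$ from few rows

We begin with a sufficient condition for the existence of a 3-cut.

**Definition 3.1.** Let $\emptyset\ne S\subseteq M$, and let $N_0$ be the set of columns with empty trace on $S$. A **2-cover matching** on $S$ is a family of disjoint pairs of columns, whose traces are neither empty nor equal to $S$, such that:

(a) each pair, together with $N_0$, is a cover;

(b) no two columns from different pairs cover $S$.

The next argument is in the spirit of the exponential lower bounds of Abdi, Cornuéjols, Dadush and Dalirrooyfard [1] for cube-ideal sets.

**Theorem 3.1.** If $A$ has a 2-cover matching with $\mu>18\ln m$ pairs, then it has a 3-cut $\alpha x\ge3$ with $|F(\alpha)|=\mu$.

**Proof.** Form $N_1$ by choosing one column from each pair, uniformly and independently. By (a), each row of $M(N_0)$ is covered by at least one column of every pair. The expected number of columns of $N_1$ covering it is therefore at least $\mu/2$. By Hoeffding's inequality, this number is at most $\mu/3$ with probability at most $e^{-\mu/18}<1/m$. Hence we can fix $N_1$ so that every row of $M(N_0)$ is covered by at least $\nu=\lfloor\mu/3\rfloor+1$ of its columns.

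Let $\alpha$ be 0 on $N_0$, 1 on $N_1$, and 3 elsewhere. No set of at most two columns of $N_1$ covers $S$, so $\alpha x\ge3$ is valid. Let $x$ be 1 on $N_0$, $1/\nu$ on $N_1$, and 0 elsewhere. Then $x\in P(A)$ and $\alpha x=\mu/\nu<3$. □

**Example 3.1.** Let $\Lambda$ be a nonempty set of nonzero linear forms on $\mathbb F_2^d$. Take a row for each $z\in\mathbb F_2^d$, and a column for each $(\ell,b)\in\Lambda\times\mathbb F_2$, covering the rows with $\ell(z)=b$. The pairs $\{(\ell,0),(\ell,1)\}$ form a 2-cover matching on $M$.

Given three rows $z_1,z_2,z_3$, put weight $1/2$ on each of them and on $z_1+z_2+z_3$. This is a packing of value 2 for their rounded inequality. By theorem 2.1, there is no 2-cut.

If $\Lambda$ contains all nonzero forms and $d\ge7$, then theorem 3.1 gives $r(A)=3$. So a large matching need not yield a 2-cut. If $\Lambda$ consists of the $d$ coordinate forms, then $Ax\ge1$ says that $\sum_\ell\min\{x_{\ell,0},x_{\ell,1}\}\ge1$, and $P(A)$ is integral. Here the matching has $\log m$ pairs, so the threshold in theorem 3.1 has the right order.

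A set $G$ of columns *shatters* $\Sigma\subseteq M$ if every subset of $\Sigma$ is the trace on $\Sigma$ of some column of $G$. We now show that shattering, by columns as in lemma 2.2(iii), produces an exponentially large matching. The passage from several parts to two resembles the comparison of multiclass dimensions in [5].

**Lemma 3.1.** Let $r\ge2$ and $h\ge1$ be integers, $Y\subseteq M$ and $G\subseteq N$. Suppose that every column of $G$ with a nonempty trace on $Y$ belongs to a cover that splits $Y$ into at most $r$ parts. If $G$ shatters a set $\Sigma\subseteq Y$ of $3rh$ rows, then $A$ has a 2-cover matching with at least $2^h/(3r)$ pairs.

**Proof.** For each $Z\subseteq\Sigma$ with $|Z|=rh$, choose $u_Z\in G$ with trace $\Sigma\setminus Z$ on $\Sigma$. Choose also a cover $B_Z\ni u_Z$ that splits $Y$ into at most $r$ parts. The other columns of $B_Z$ partition $Z$ into at most $r-1$ parts. One of them, say $v_Z$, covers at least $h$ rows of $Z$. Let $H_Z$ consist of exactly $h$ of these rows.

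The sets $Z\setminus H_Z$ have size $rh-h$. Hence one set $X$ equals $Z\setminus H_Z$ for at least

$$\binom{3rh}{rh}\Big/\binom{3rh}{rh-h}=\prod_{s=rh-h+1}^{rh}\frac{3rh-s+1}{s}\ge2^h$$

choices of $Z$. Put $S=\Sigma\setminus X$, so that $|S|=(2r+1)h$. The corresponding sets $H_Z=Z\setminus X$ are distinct $h$-subsets of $S$. Some row $i_0$ lies in a fraction at least $h/|S|\ge1/(3r)$ of them. We keep only these choices of $Z$, and claim that their pairs $\{u_Z,v_Z\}$ form a 2-cover matching on $S$.

On $S$, the column $u_Z$ has trace $S\setminus H_Z$, of size $2rh$, and $v_Z$ has trace $H_Z$, of size $h$. All these columns are therefore distinct. Since $B_Z$ covers each row of $S$ exactly once, its other columns have empty trace on $S$. This proves (a).

For (b), let $Z\ne Z'$. The columns $u_Z,u_{Z'}$ both miss $i_0$. The columns $u_Z,v_{Z'}$ both miss the nonempty set $H_Z\setminus H_{Z'}$. The columns $v_Z,v_{Z'}$ together cover at most $2h<|S|$ rows of $S$. □

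The *VC dimension* of a set system is the largest size of a set that it shatters. We use the following form of the Vapnik–Chervonenkis theorem [10, 14].

> There is an absolute constant $c$ with the following property. Let $\pi$ be a probability distribution on a finite set $Y$, let $\mathcal F$ be a family of subsets of $Y$ of VC dimension at most $d$, where $d\ge1$, and let $0<\eta<1$. Then there is a nonempty list of at most $cd/\eta^2$ elements of $Y$ such that, for every $T\in\mathcal F$, the fraction of entries in $T$ differs from $\pi(T)$ by at most $\eta$.

We can now prove the main result.

**Theorem 3.2.** There is an absolute constant $C$ such that, whenever $r=r(A)<\infty$, the rounded inequality of some list of at most $Cr^5\log(r\log m)$ rows is an $r$-cut.

**Proof.** We have $m\ge3$, since a 0–1 matrix with at most two rows is totally unimodular. By theorem 2.1 we may assume $r\ge3$. Take $\alpha,Y_1,Y_2,Q$ from lemma 2.2, and put $F=F(\alpha)$, $Y=Y_1\cup Y_2$, and

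$$\mu=\lfloor18\ln m\rfloor+1,\qquad h=\lceil\log(3r\mu)\rceil,\qquad D=3rh.$$

*Step 1: $F\setminus Q$ shatters no set of $D$ rows contained in $Y_1$ or in $Y_2$.* Suppose it does. By lemmas 2.2(iii) and 3.1, there is a 2-cover matching with at least $\mu$ pairs. Keep exactly $\mu$ of them. Theorem 3.1 gives a 3-cut $\alpha'x\ge3$ with $|F(\alpha')|=\mu$. Since $r=r(A)\ge3$, we get $r=3$, and lemma 2.2(i) gives $|F|\le\mu$. But shattering $D$ rows requires $|F|\ge2^D>\mu$, a contradiction.

*Step 2: the traces on $Y$ of the columns of $F$ have VC dimension less than $2D+r$.* Suppose that some columns shatter $\Sigma$, and let $i\in\Sigma$. After any one column is removed, the others still shatter $\Sigma\setminus\{i\}$, because each subset of $\Sigma\setminus\{i\}$ was the trace of at least two columns. So if $F$ shattered $2D+r$ rows of $Y$, then $F\setminus Q$ would shatter $2D$ of them. At least $D$ of these lie in $Y_1$, or at least $D$ lie in $Y_2$, contrary to step 1.

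*Step 3: sampling.* Divide the packing of lemma 2.2(ii) by $r-1/2$ to obtain a distribution $\pi$ on $Y$. Apply the theorem quoted above with $\eta=1/(2r^2)$. It gives a list of at most

$$4cr^4(2D+r)=O\big(r^5\log(r\log m)\big)$$

rows of $Y$ such that, for all $j\in F$,

$$f_j\le\frac{\alpha_j}{r-1/2}+\frac1{2r^2}<\frac{\alpha_j}{r-1}.$$

The last inequality holds because $\alpha_j\ge1$ and

$$\frac1{r-1}-\frac1{r-1/2}=\frac1{(r-1)(2r-1)}>\frac1{2r^2}.$$

Let $\beta x\ge r$ be the rounded inequality of this list. By (2.1), $\beta_j\le\alpha_j$ for $j\in F$. If $\alpha_j=0$, then $j$ covers no row of $Y$, so $\beta_j=0$. If $\alpha_j=r$, then $\beta_j\le\alpha_j$ holds automatically. Hence $\beta\le\alpha$, and $\tau^*(\beta)\le\tau^*(\alpha)<r$. □

Rounded inequalities have Chvátal rank at most 1. Thus, although 3-cuts can have higher rank, their existence is always witnessed by an inequality of rank 1 involving $O(\log\log m)$ rows.

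## 4. The complexity of finding a cut

Throughout this section, the matrix $A$ is given explicitly.

**Corollary 4.1.** Given $A$ with $m\geq 3$, and $k\ge2$, one can decide whether $A$ has a $k$-cut in deterministic time

$$m^{O(k^5\log(k\log m))}\,n^{O(1)}.$$

If it has, one can find $r(A)$, an $r(A)$-cut and a fractional vertex of $P(A)$ within the same time.

**Proof.** For $r=2,\dots,k$ in turn, enumerate the lists allowed by theorem 3.2. For each rounded inequality $\beta x\ge r$, find a vertex of $P(A)$ minimizing $\beta x$. Stop when the minimum is less than $r$. This cannot happen for $r<r(A)$, and it happens for $r=r(A)$. □

In particular, suppose that $P_I(A)$ is full dimensional and has a facet of the kind studied in [13] that is not defined by a constraint of $P(A)$. Such a facet is a 3-cut, so a fractional vertex is found in time $m^{O(\log\log m)}n^{O(1)}$. The cut returned need not itself define a facet.

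The corollary also has an algebraic reading. Let $I$ be the squarefree monomial ideal generated by the rows. By [9, propositions 1.1 and 1.5], the symbolic power $I^{(k)}$ equals the integral closure of $I^k$ if and only if there is no $k$-cut. This equality can therefore be tested within the same time.

For cuts of a fixed depth, the number of rows does not depend on $m$ at all.

**Theorem 4.1.** Let $r\ge2$ and $0<\varepsilon\le1/4$. If $A$ has an $r$-cut of depth at least $\varepsilon$, then some list of $t=\lceil8r^4\ln(2r^2/\varepsilon)\rceil$ rows gives an $r$-cut of depth at least $\varepsilon/2$. For fixed $r$ and $\varepsilon$, such a cut can be found in polynomial time.

**Proof.** Choose $\alpha$ componentwise maximal among the $r$-cuts of depth at least $\varepsilon$. Let $x$ be a vertex of $P(A)$ minimizing $\alpha x$, and let $y$ be an optimal $\alpha$-packing.

The vertex $x$ is fractional, so some tight row contains a fractional coordinate, and hence at least two. Thus $0<x_p\le1/2$ for some $p$. Complementary slackness gives $\alpha_p=(yA)_p\le\tau^*(\alpha)<r$. By the maximality of $\alpha$,

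$$r-\varepsilon<\tau^*(\alpha+e_p)\le\tau^*(\alpha)+\tfrac12,$$

so $\tau^*(\alpha)>r-3/4$.

Draw $t$ rows independently from $y/\tau^*(\alpha)$, and let $\beta x\ge r$ be their rounded inequality. If $\alpha_j=0$, then $\beta_j=0$. If $\alpha_j\ge1$, then

$$\mathbb E f_j\le\frac{\alpha_j}{r-3/4}\le\frac{\alpha_j}{r-1}-\frac1{4r^2}.$$

By (2.1) and Hoeffding's inequality, $\Pr(\beta_j>\alpha_j)\le e^{-t/(8r^4)}\le\varepsilon/(2r^2)$. Since $\beta_j\le r$ and $\sum_{j:\alpha_j\ge1}x_j\le\alpha x<r$, we obtain

$$\mathbb E(\beta x)\le\alpha x+\varepsilon/2\le r-\varepsilon/2.$$

Some list satisfies this bound, and all $m^t$ lists can be tried. □

Two simple reductions put corollary 4.1 in context. The first shows that it matters that the point to be cut off is not prescribed.

**Proposition 4.1.** Given $A$ and a rational point $\bar x\in P(A)$, it is NP-complete to decide whether $\bar x$ violates a 3-cut.

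**Proof.** The validity of $\alpha x\ge3$ can be checked by adding at most two columns to $J_0(\alpha)$ in all possible ways, so the problem is in NP.

Take a graph on $N$ without isolated vertices, and an integer $K$ with $4\le K\le n$. Let the rows of $A$ be the complements of the edges. A set of columns is then a cover if and only if it is contained in no edge. Put $\bar x_j=3/(2n-K+1)$ for all $j$. Then $\bar x\in P(A)$, and $\bar x$ violates $\alpha x\ge3$ if and only if $\alpha(N)\le2n-K$.

A clique of size $K$ gives such a valid inequality, with coefficient 1 on the clique and 2 elsewhere. Conversely, let $\alpha x\ge3$ be valid with $\alpha(N)\le2n-K$. If some coefficient were zero, any two others would sum to at least 3, giving $\alpha(N)\ge2n-3>2n-K$. So all coefficients are positive, and $J_1(\alpha)$ is a clique of size at least $K$. □

The second reduction shows that the exponent must grow with $k$. Like the reduction in [8], it uses edge covers.

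**Proposition 4.2.** Under the Exponential Time Hypothesis, the existence of a $k$-cut cannot be decided in time $g(k)(mn)^{o(k)}$ for any computable function $g$.

**Proof.** Let $H$ be a graph whose vertices are partitioned into classes $V_1,\dots,V_{2k-1}$, where $k\ge2$ and each class has at least two vertices. The corresponding lower bound holds for deciding whether $H$ has an independent set with one vertex in each class [7, chapter 14]. (The parity and size conditions are obtained by adding a class of isolated vertices and duplicating vertices.)

Build a new graph on the vertices of $H$ by joining all of $V_i$ to all of $V_{i+1}$, cyclically. For each edge $uv$ of $H$, add two extra vertices, each adjacent to exactly $u$ and $v$. Let $A$ be the vertex–edge incidence matrix of the new graph.

An independent set of the required kind spans a cycle $\Gamma$ of length $2k-1$. Every cover uses at least $k$ edges meeting $\Gamma$. Give value $1/2$ to the edges of $\Gamma$, value 0 to the other edges meeting it, and value 1 to the rest. This point lies in $P(A)$, so the inequality is a $k$-cut.

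Conversely, let $x$ be a fractional vertex of $P(A)$. Each tight row meeting a fractional edge meets at least two, and there are at least as many such rows as fractional edges. Hence the fractional edges form disjoint cycles, all of whose vertices are tight. These cycles are odd, because $x$ is a vertex.

Let $\Gamma$ be one of them. All other edges meeting $\Gamma$ have value 0. If $\Gamma$ contained both ends of an edge of $H$, then both corresponding extra vertices would have to lie on $\Gamma$, and $\Gamma$ would have length 4. So $\Gamma$ contains no extra vertex, and its vertices are independent in $H$. It meets every class, since deleting one class and all extra vertices leaves a bipartite graph. □

## 5. Conclusions

If some valid inequality with coefficients in {0, 1, 2, 3} and right-hand side 3 cuts the linear relaxation, then either three rows give a 2-cut or the majority rule on $O(\log\log m)$ rows gives a 3-cut. In the first case the majority rule also gives a 3-cut, from five rows. Indeed, let $\beta x\ge2$ be the cut, let $a$ be a row that is tight at a violating vertex, and append two copies of $a$ to the three rows. The majority rule then has coefficients at most $\beta+a$, so the same vertex violates it.

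For every fixed $k$, the existence of a $k$-cut can be decided in time $m^{O(\log\log m)}n^{O(1)}$. We have not obtained a polynomial algorithm for $k\ge3$, except for the cuts of fixed depth in theorem 4.1. Such an algorithm would follow if the number of rows in theorem 3.2 could be bounded in terms of $r$ alone. Theorem 2.1 does this for $r=2$, and example 2.1 shows that any such bound is at least $2r-1$.
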